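# Smart Meter Privacy with Unknown Bounded I.I.D. Loads and a Finite Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** An alternative energy source (AES) lets $N$ users hide part of their consumption from their smart meters. For independent and identically distributed (i.i.d.) loads with a known distribution and an average power constraint, the least information leakage rate is the single-letter privacy-power function. We study bounded i.i.d. loads whose distribution is unknown, when bounded i.i.d. energy arrivals must be stored in a battery of capacity $B$. One causal policy, given only $B$, the peak values and a positive lower bound on the mean arrival, approaches the privacy-power function uniformly over all distributions as $B$ and the horizon $n$ grow. Under a regularity condition that keeps the mean arrival away from zero and from the level needed for perfect privacy, the minimax excess leakage rate is of order $B^{-2}+n^{-\gamma}$, up to a power of $\log n$ in the second term. The exponent is $\gamma=2/3$ for one or two users and $\gamma=1/2$ for three or more. For independent users, the long-run excess is of exact order $B^{-2}$ for every bounded load distribution and every mean arrival strictly between zero and the perfect privacy level.

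## I. Introduction

The readings of a smart meter (SM) tell the utility provider (UP) a great deal about the activities of its customers. If part of the demand is served by an AES, an energy management unit (EMU) can make these readings less informative. Gómez-Vilardebó and Gündüz [1] showed that, for i.i.d. load vectors, the least mutual information rate between the loads and the readings is a single-letter function $\mathcal I_\mu(P)$ of the load distribution $\mu$ and the AES power $P$. Their optimal policy is computed from $\mu$, and it respects the power constraint only in expectation.

Giaconi, Gündüz and Poor [2] imposed the physical constraint that energy must be generated before it is spent. They proved that the same rate is attained with an infinite battery and known distributions. For finite batteries, the available results are dynamic programming formulations [3], [4] and numerically optimized policies [2]. A different model, with a battery charged from the grid and no AES, was solved for i.i.d. loads by Li, Khisti and Mahajan [5], and distribution-free leakage bounds for that kind of battery appear in [6]. To our knowledge, no earlier work determines how fast $\mathcal I_\mu(P)$ is approached as the battery grows, or what it costs not to know $\mu$.

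This paper treats both questions for bounded loads. We construct one policy that meets the energy constraint in every slot, knows neither the distributions nor the horizon, and has a non-asymptotic leakage guarantee. The loads may be discrete, continuous or singular, and may be correlated across users. All information disclosed while learning is counted. On a class of regular sources we prove a converse that matches this guarantee in $B$, and matches it in $n$ up to logarithms. The exponent of $n$ changes between two and three users, and does not deteriorate afterwards.

Several ideas come from other settings. Inverse-square laws for buffers with convex costs are known from Berry and Gallager [7], and a bound of order $(\log B)^2/B^2$ for energy harvesting is given in [8]. Our battery arguments adapt the drift method of that literature. Describing an estimated model before using it is the two-stage principle of universal coding [9]. Minimax block coding on finite alphabets is studied in [10]. Our learning problem resembles the estimation of scale mixtures of uniform densities, for which a squared Hellinger rate of $n^{-2/3}$, up to logarithms, holds in every dimension when the density is compactly supported and bounded above and below [11]. Here the dominating measure is unknown and may be singular, and the rate does depend on the dimension.

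Section II gives the model and the theorems. Section III shows how to learn a good policy, and Section IV treats the battery. Section V constructs the least favourable loads, and Section VI concludes.

## II. System Model

Logarithms are natural, vector inequalities hold coordinatewise, and $|x|$ is the $\ell_1$ norm. The input loads $X_t\in[0,1]^N$ are i.i.d. with distribution $\mu$. The energy arrivals $E_t\in[0,A]$ are i.i.d. with mean $P$ and independent of the loads, where $A\ge N$ is fixed. We call the pair of distributions a *source*.

The SMs report $Y_t$, and the AES supplies $D_t=|X_t-Y_t|$. The battery has capacity $B\in[1,\infty]$ and initial charge $S_1=1$. Some initial charge is needed, since otherwise a continuous load could be revealed exactly in the first slot.

**Definition 1.** An *energy management policy* generates $Y_t$, possibly at random, from $(X^t,E^t,Y^{t-1})$, in such a way that always
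$$0\le Y_t\le X_t,\qquad D_t\le S_t+E_t,\qquad S_{t+1}=\min\{B,\,S_t+E_t-D_t\}. \tag{1}$$

A channel from $X$ to $Y$ is *feasible* if $0\le Y\le X$, and its *power* is $\mathbb E|X-Y|$. By [1, Theorem 1], the privacy-power function is
$$\mathcal I_\mu(P)=\inf\{I(X;Y):\ 0\le Y\le X,\ \mathbb E|X-Y|\le P\}. \tag{2}$$
It is convex and non-increasing. For independent users it equals the infimum of $\sum_i\mathcal I_{\mu_i}(P_i)$ subject to $\sum_iP_i\le P$ [1, Section II].

Let $a$ be the vector of essential infima of the loads. The choice $Y=a$ gives perfect privacy with power $P_{\max}=\mathbb E|X-a|$.

**Definition 2.** A source is *$\delta$-regular* if some $z\in[0,1]^N$ satisfies
$$\Pr(X\le z)\ge\delta,\qquad \delta\le P\le \mathbb E\big[|X-z|\,\mathbf 1\{X\ge z\}\big]-\delta .$$

Suppose $0<P<P_{\max}$. If $\Pr(X=a)>0$, the source is $\delta$-regular for some $\delta>0$, with $z=a$. The same holds for all independent users: take $z_i=a_i$ if $a_i$ is an atom, and $z_i$ slightly above $a_i$ otherwise.

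Set $\gamma=2/3$ for $N\le2$ and $\gamma=1/2$ for $N\ge3$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(N,A,\delta)$ and may change from line to line.

**Theorem 1.** *Let $0<\delta<1$. For every $B\in[1,\infty]$ there is a policy, depending only on $(N,A,\delta,B)$, for which (a) and (b) hold for all $n\ge2$.*

*(a) For every source with $P\ge\delta$,*
$$\frac1nI(X^n,E^n;Y^n)\le\mathcal I_\mu(P)+C\Big(\frac{\log(2B)}{B}+\frac{\log^5n}{n^{\gamma/2}}\Big).$$

*(b) For every $\delta$-regular source,*
$$\frac1nI(X^n,E^n;Y^n)\le\mathcal I_\mu(P)+C\Big(\frac1{B^2}+\frac{\log^7n}{n^{\gamma}}\Big).$$

*(c) Conversely, let $\delta$ be sufficiently small and $n$ sufficiently large, in terms of $N$. For every $B$ and every policy, even one that knows $n$ and $P$, some $\delta$-regular source with $E_t\equiv P$ has*
$$\frac1nI(X^n;Y^n)\ge\mathcal I_\mu(P)+c\Big(\frac1{B^2}+\frac1{n^{\gamma}}\Big).$$

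Terms involving $B$ are read as zero when $B=\infty$. The battery term is also unavoidable for individual sources.

**Theorem 2.** *Let the users be independent and let $0<P<P_{\max}$. There are $c,C>0$, depending on $(\mu,P)$, such that for all $n$ and all finite $B\ge1$, every policy satisfies*
$$\frac1nI(X^n;Y^n)\ge\mathcal I_\mu(P)+\frac c{B^2}-\frac Cn,$$
*even if it knows the source. Together with Theorem 1(b), this shows that the least long-run leakage rate is $\mathcal I_\mu(P)+\Theta(B^{-2})$.*

*Remark 1.* With $B=\infty$ and $E_t\equiv P$, part (a) gives the achievability of (2) for bounded loads without knowledge of $\mu$. Since
$$I(X^n;Y^n)\le I(X^n;Y^n|E^n)\le I(X^n,E^n;Y^n),$$
both theorems hold whether or not the UP observes the arrivals.

## III. Unknown Input Loads

Let $\Gamma_J=\{0,1/J,\dots,1-1/J\}^N$. Rounding a load down to $\Gamma_J$ uses at most $N/J$ units of energy. Throughout this section $m$ is a sufficiently large power of two, and
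$$\Gamma=\Gamma_m,\quad \Lambda=1+\log_2m,\quad \varepsilon^2=m^{-\gamma}\log^7m,\quad k=\lceil C_1m^{1-\gamma}\Lambda^5\rceil\le m,$$
where $C_1$ is a large constant.

For a distribution $q$ on $\Gamma$ and a *price* $s\in\mathbb R$, define
$$Z_{q,s}(x)=\sum_{y\le x}q(y)e^{-s|x-y|},\qquad W_{q,s}(y|x)=\frac{q(y)e^{-s|x-y|}\mathbf 1\{y\le x\}}{Z_{q,s}(x)}.$$
Let $L(q,s)=-\mathbb E\log Z_{q,s}(X)$. Let $\pi(q,s)$ be the power of $W_{q,s}$, and let $V(q,s)=\mathbb E\,\mathrm{Var}(|X-Y|\mid X)\le N^2$ under this channel. Direct calculation gives
$$\mathbb E\,\mathrm{KL}(W_{q,s}(\cdot|X)\|q)=L-s\pi,\qquad \partial_sL=\pi,\qquad\partial_s\pi=-V. \tag{3}$$

For $s\ge0$ put $\Phi(s)=\min_qL(q,s)$. By the Gibbs variational inequality, every feasible channel with outputs in $\Gamma$ has $I(X;Y)+s\,\mathbb E|X-Y|\ge\Phi(s)$. Rounding an arbitrary feasible output down to $\Gamma$ therefore gives
$$\Phi(s)\le\mathcal I_\mu(P')+s(P'+N/m)\qquad\text{for all }P'\ge0. \tag{4}$$
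Rounding also shows that $\mathcal I_\mu(P')\le N\log\lceil N/P'\rceil$. We can thus fix an integer $\bar s$, depending only on $(N,\delta)$, with $\Phi(\bar s)\le\bar s(\delta/2+N/m)$.

We use the usual optimality conditions of rate-distortion theory [12]. Let $q^*$ attain $\Phi(s)$. Differentiating along the segment from $q^*$ to any $q$ gives
$$\mathbb E[Z_{q,s}(X)/Z_{q^*,s}(X)]\le1. \tag{5}$$
Define
$$\nu(y)=e^{s|y|}q^*(y),\qquad G(x)=\nu([0,x]),\qquad w(dx)=\mu(dx)/G(x),$$
and write $\bar w(y)=w\{x:x\ge y\}$. Apply (5) to point masses, and note that $\sum_y\nu(y)\bar w(y)=1$. This yields
$$\bar w(y)\le e^{-s|y|}\ \text{ on }\Gamma,\quad\text{with equality on }\operatorname{supp}\nu. \tag{6}$$
In particular, $w$ has total mass at most one.

### A. Sparse Output Distributions

**Lemma 1.** *For $0\le s\le\bar s$, there is a nonnegative measure $\nu'$ on at most $k$ points of $\operatorname{supp}\nu$ such that $G'(x)=\nu'([0,x])$ satisfies*
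$$H^2:=\int(\sqrt{G'}-\sqrt G)^2\,dw\le Cm^{-\gamma}\Lambda^5 .$$

*Proof.* For $N\ge3$ we use Maurey's sampling argument. Let $q'$ be the empirical distribution of $k$ independent draws from $q^*$, and let $\nu'(y)=e^{s|y|}q'(y)$. Then $G'$ is unbiased for $G$, with variance at most $e^{sN}G/k$. Since $(\sqrt{G'}-\sqrt G)^2\le(G'-G)^2/G$, we get $\mathbb EH^2\le C/k$.

The case $N=1$ reduces to $N=2$ by adding a user with zero load. So let $N=2$. Moving $w$ to $\Gamma$ by rounding down changes neither $H^2$ nor (6).

*Step 1: a decomposition.* Consider the $O(\Lambda)$ levels $\tau=2^i/m\le\nu(\Gamma)$, $i\ge0$. Fix one, and let $\mathcal D=\{x\in\Gamma:G(x)<2\tau\}$. This set is closed downwards.

For $y\in\mathcal D\cap\operatorname{supp}\nu$, the columns $u\ge y_1$ with $(u,y_2)\in\mathcal D$ form an interval $J(y)$. For a dyadic interval $v$ of columns, let $T_v$ consist of those $y$ for which $v$ is the smallest dyadic interval containing $J(y)$. Put
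$$R_v=\{x\in\mathcal D:x\ge y\text{ for some }y\in T_v\},\qquad p_v=\big(\nu(T_v)w(R_v)\big)^{1/3}.$$
These sets have three properties.

1. $\nu(T_v)<2\tau$. All the intervals $J(y)$, $y\in T_v$, share a column: the last column of the left half of $v$, or $v$ itself if it is a single column. So $T_v$ lies in the box below the highest point of $\mathcal D$ in that column.
2. If $y\in T_v$ and $y\le x\in\mathcal D$, then $x_1\in J(y)\subseteq v$. Hence each $x$ belongs to at most $\Lambda$ of the sets $R_v$.
3. If $v'$ lies to the right of $v$, $x\in R_v$ and $x'\in R_{v'}$, then $x_1<x_1'$ and $x_2>x_2'$. To see the second inequality, take $y\in T_v$ with $y\le x$. Then $(x_1',y_2)\notin\mathcal D$ while $x'\in\mathcal D$, so $x_2'<y_2\le x_2$.

List from left to right the intervals $v_1,v_2,\dots$ of one dyadic length for which $T_v$ is nonempty, and choose $y^j\in T_{v_j}$. Suppose $v_j$ is neither first nor last, and write $y=y^{j-1}$ and $y'=y^{j+1}$. By property 3, every point of $R_{v_j}$ dominates $y\wedge y'$, but dominates neither $y$ nor $y'$. Inclusion–exclusion and (6) give
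$$\begin{aligned}w(R_{v_j})&\le\bar w(y\wedge y')-\bar w(y)-\bar w(y')+\bar w(y\vee y')\\&\le(e^{-sy_1}-e^{-sy_1'})(e^{-sy_2'}-e^{-sy_2}).\end{aligned}$$
Each of the two factors is nonnegative and sums over $j$ to at most 2. Also $\sum_j\nu(T_{v_j})\le e^{2\bar s}$. Hölder's inequality with three factors gives $\sum_jp_{v_j}\le C$, where the first and last terms are bounded separately. Summing over all lengths and levels,
$$\sum_{\tau,v}p_v\le C\Lambda^2. \tag{7}$$

*Step 2: sparsification.* We use dyadic rectangles, as in discrepancy theory [13]. Put $\kappa=m^{1/3}\Lambda$. Call $(\tau,v)$ *heavy* if $\kappa p_v\ge1$, and *light* otherwise. For a heavy pair let $\eta_v=\nu(T_v)/(\kappa p_v)$, and call a dyadic rectangle $Q$ *big* if $\nu(T_v\cap Q)\ge\eta_v$. The whole grid is big, and there are at most $\Lambda^2\kappa p_v$ big rectangles.

Consider the nonnegative measures $\nu'$ on $\operatorname{supp}\nu$ that satisfy $\nu'(\Gamma)=\nu(\Gamma)$ and
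$$\nu'(T_v\cap Q)=\nu(T_v\cap Q)$$
for every heavy pair and every $Q$ that is big or is one of the at most four halves of a big rectangle. By (7) there are at most $C\Lambda^4\kappa\le k$ equations. They define a compact polytope containing $\nu$, and each vertex has at most $k$ atoms. Let $\nu'$ be a random vertex with mean $\nu$.

Put $e_v(x)=(\nu'-\nu)(T_v\cap[0,x])$. On $\mathcal D$ this vanishes outside $R_v$. For a heavy pair, any dyadic rectangle that is not big is contained in a non-big half of a big one. The error on every dyadic rectangle is therefore at most $\eta_v$. As $[0,x]$ is a disjoint union of at most $\Lambda^2$ such rectangles, $|e_v|\le\Lambda^2\eta_v$. For a light pair, $\mathbb E|e_v(x)|\le2\nu(T_v)$.

Where $\tau\le G<2\tau$, we have $G'-G=\sum_ve_v=e_{\rm h}+e_{\rm l}$, the sums over heavy and light pairs. Thus
$$(\sqrt{G'}-\sqrt G)^2\le\min\Big\{\frac{(G'-G)^2}G,\,|G'-G|\Big\}\le\frac{4e_{\rm h}^2}\tau+2|e_{\rm l}|.$$
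The region $G<1/m$ contributes at most $2/m$ to $\mathbb EH^2$, by unbiasedness. Properties 1 and 2 now give
$$\mathbb EH^2\le\frac2m+4\Lambda^5\sum_{\rm heavy}\frac{\eta_v^2w(R_v)}\tau+4\sum_{\rm light}p_v^3\le\frac2m+\frac{C\Lambda^5}{\kappa^2}\sum_{\tau,v}p_v .$$
By (7), this is at most $Cm^{-2/3}\Lambda^5$. ∎

### B. Learning the Output Distribution and the Price

Let $q_0$ denote the point mass at the origin.

**Lemma 2.** *There is a rule that maps $(X^m,E^m)$ to a pair $(q,\hat s)$ with $q(0)\ge1/(5m)$ and $0\le\hat s\le\bar s$, and that takes at most $\exp(Cm\varepsilon^2)$ values. For every source with $P\ge\delta$, the following hold with probability at least $1-1/m$.*

*(i) $L(q,\hat s)-\hat sP\le\mathcal I_\mu(P)+C\varepsilon^2$.*

*(ii) $\pi(q,\hat s)\le P+C\varepsilon$. Moreover, $\pi(q,\hat s)\ge P-C\varepsilon$ unless $(q,\hat s)=(q_0,0)$.*

*(iii) If the source is $\delta$-regular, then $|\pi(q,\hat s)-P|\le C\varepsilon$, and $V(q,s)\ge V_0$ whenever $|s-\hat s|\le1$. Here $V_0>0$ depends only on $(N,A,\delta)$.*

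*Proof.* Let $\mathcal Q$ be the set of distributions on $\Gamma$ with at most $k+1$ atoms, with masses that are multiples of $m^{-3}$, and with $q(0)\ge1/(5m)$. Then $\log|\mathcal Q|\le Ck\Lambda$.

*Step 1: approximation.* Fix $s\in[0,\bar s]$ and take $\nu'$ from Lemma 1. By the equality in (6), the measure $e^{-s|y|}\nu'(y)$ has mass $\int G'dw\le(1+H)^2$. Add mass $1/m$ at the origin, and divide by the resulting total $M\le5$ to obtain a distribution $q'$.

Let $r=(G'+1/m)/G$, so that $r\ge c/m$. In this range $r-1-\log r\le C\Lambda(\sqrt r-1)^2$. Therefore
$$L(q',s)-\Phi(s)=\log M-\mathbb E\log r\le\frac1m+\mathbb E[r-1-\log r]\le C\Lambda\Big(H^2+\frac1m\Big).$$
Round the masses away from the origin down to multiples of $m^{-3}$, and put the remainder at the origin. This lowers $Z_{q',s}\ge c/m$ by at most $m^{-2}$. Hence some $q^\circ\in\mathcal Q$ has $L(q^\circ,s)\le\Phi(s)+C\varepsilon^2$.

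*Step 2: estimation at a fixed price.* We use the standard argument for fast rates [14]. For $q\in\mathcal Q$ let $f=\log(Z_{q^*,s}/Z_{q,s})$. Then $\mathbb Ef=L(q,s)-\Phi(s)$ and $f\le\Lambda':=\bar sN+\log(5m)$. With $\varphi(u)=e^{-u}-1+u$, inequality (5) gives $\mathbb E\varphi(f)\le\mathbb Ef$.

For $\lambda=\pm1/(4\Lambda')$ we have $\varphi(\lambda f)\le2\Lambda'\lambda^2\varphi(f)$. When $f\le0$, this follows from the power series. When $f>0$, it follows from $\varphi(\lambda f)\le\lambda^2f^2$ and $\varphi(f)\ge f^2/(2+f)$. Consequently
$$\mathbb Ee^{-\lambda f}\le\exp(-\lambda\mathbb Ef+|\lambda|\mathbb Ef/2).$$
By Chernoff's bound, the sample mean of $f$ is within $\mathbb Ef/2+4\Lambda'x/m$ of $\mathbb Ef$, except with probability $2e^{-x}$.

For $s_i=i/m$, $1\le i\le\bar sm$, let $q_i$ minimize the empirical version of $L(\cdot,s_i)$ over $\mathcal Q$. Take $x=Ck\Lambda$, apply a union bound, and compare with $q^\circ$. With probability at least $1-1/(2m)$,
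$$L(q_i,s_i)\le\Phi(s_i)+C\varepsilon^2\quad\text{for all }i. \tag{8}$$
This also holds for $(q_0,s_0)=(q_0,0)$.

*Step 3: choice of the price.* Form a path of pairs that starts at $(q_0,0)$. For each $0\le i<\bar sm$, it runs through $((1-\lambda)q_i+\lambda q_{i+1},s_i)$ for $\lambda=0,m^{-2},2m^{-2},\dots,1$, and then moves to $(q_{i+1},s_{i+1})$.

The function $L$ is convex in $q$, and both $L$ and $\Phi$ are $N$-Lipschitz in $s$. So (8) extends to the whole path, and (4) gives (i) for every pair on it. Since $Z\ge c/m$, the powers of consecutive pairs differ by at most $C/m$.

Select the first pair whose empirical power is at most the sample mean of $E^m$, or the last pair if there is none. At most $|\mathcal Q|^2m^C\le\exp(Cm\varepsilon^2)$ pairs can occur. By Hoeffding's inequality, with probability at least $1-1/(2m)$, all their empirical powers and the sample mean of $E^m$ are within $C\varepsilon$ of their expectations.

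By (3) and (8), the last pair has $\pi\le L/\bar s\le\delta/2+o(1)$, so it passes the test. If the selected pair is not the first, its predecessor failed the test. This proves (ii).

*Step 4: regular sources.* Here $\pi(q_0,0)=\mathbb E|X|\ge P+\delta$, so the first pair is not selected. This gives $|\pi(q,\hat s)-P|\le C\varepsilon\le\delta/2$.

We have $Z_{q,\hat s}\le1$ everywhere and $Z_{q,\hat s}(x)\le q([0,z])$ for $x\le z$. Since $L(q,\hat s)\le C$ by (i), it follows that $q([0,z])\ge e^{-C/\delta}$. For $x\ge z$, the channel therefore gives probability at least $c$ to the event $Y\le z$, on which $|x-Y|\ge|x-z|$. Write $d(x)=\mathbb E[|x-Y|\mid X=x]$. By Jensen's inequality,
$$V(q,\hat s)\ge c\,\mathbb E\big[\mathbf 1\{X\ge z\}(|X-z|-d(X))_+^2\big]\ge c\,\big(P+\delta-\pi(q,\hat s)\big)^2\ge c\delta^2/4 .$$
Changing the price by at most one multiplies each transition probability by at least $e^{-N}$. It therefore multiplies $V$ by at least $e^{-N}$. ∎

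## IV. Finite Battery

### A. Achievability: Proof of Theorem 1(a) and (b)

Fix constants
$$K=(8A^2+2)/V_0,\qquad R=\max\{K,\,12(8A^2+1)/\delta\},$$
then a large $b_0$, and then a large $m_0$.

*The policy.* For $m=1,2,4,\dots$, epoch $m$ consists of the slots $m+1,\dots,2m$. It is *active* if $m\ge m_0$ and $B\ge b_0$. In that case, put $b=\min\{B,1/\varepsilon\}$ and compute $(q,\hat s)$ from the first $m$ slots by Lemma 2. The other epochs, and slot 1, are *idle* and have $b=1$.

For large $m_0$, the value $b$ is non-decreasing over the epochs, and $b_0\le b\le m^{1/3}$ in active ones. The EMU behaves as if the capacity were $b$. In this subsection $S_t$ denotes the resulting virtual charge, which never exceeds the true charge. There are two modes.

- **Reserve mode** is used in idle slots and whenever $S_t<2N$. The output is $X_t$ rounded down to $\Gamma_{2^{j_t}}$, where $j_t$ is the least integer with $N2^{-j_t}\le\min\{S_t,\delta\}/2$.
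- **Normal mode** is used otherwise. The output is drawn from $W_{q,\hat s+u_t}(\cdot|X_t)$, where
$$u_t=K(\alpha_t-\alpha_t'),\qquad\alpha_t=\frac1{S_t+R},\qquad\alpha_t'=\frac1{b-S_t+R}.$$

Note that $|u_t|\le1$. In both modes $D_t\le S_t/2$, so (1) holds and $S_{t+1}\ge\min\{1,S_t/2+E_t\}$. Since $\Pr(E_t\ge\delta/2)\ge\delta/(2A)$, looking back to the last such arrival gives $\Pr(j_t>i)\le Ce^{-ci}$ for all $t$. Hence, for any event $F$ and any $M\ge2$,
$$\mathbb E[j_t\mathbf 1_F]\le C\Pr(F)\log M+C/M. \tag{9}$$

*Accounting for the leakage.* Let $q_\infty=\sum_{j\ge1}2^{-j}\,\mathrm{Unif}(\Gamma_{2^j})$. Set $\tilde q_t=q_\infty$ in idle slots, and $\tilde q_t=(1-b^{-2})q+b^{-2}q_\infty$ in active ones. Let $W_t$ be the channel used in slot $t$. Let $c_t$ be the conditional expectation of $\mathrm{KL}(W_t(\cdot|X_t)\|\tilde q_t)$ given all earlier slots.

The list $\Theta$ of pairs used up to time $n$ is a function of $(X^n,E^n)$. Conditioning on it, and using $\prod_t\tilde q_t$ as a reference output distribution, gives
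$$I(X^n,E^n;Y^n)\le H(\Theta)+\sum_{t\le n}\mathbb Ec_t. \tag{10}$$

Each active epoch contributes at most $Cm\varepsilon^2\le Cm/b^2$ to $H(\Theta)$. Each idle slot has $\mathbb Ec_t\le C$. The number of idle slots is bounded unless $B<b_0$, and in that case both claimed bounds are immediate.

Now fix an active epoch, and let sums run over any initial segment of it. We always have $c_t\le C(\log m+j_t)$. By (9), the event on which Lemma 2 fails contributes at most $C\log m\le Cm/b^2$. Write $\mathbb E'$ for expectation restricted to the complementary event, which is determined before the epoch starts.

Let $g_t$ be the conditional mean of $E_t-D_t$ given the earlier slots. Let $O_t$ be the energy lost by overflow at level $b$, and let $\rho_t$ indicate reserve mode. Put $g=P-\pi(q,\hat s)$.

In normal mode, (3) gives $g_t=g+V_tu_t$, where $V_t$ is a value of $V(q,\cdot)$ between $\hat s$ and $\hat s+u_t$. Concavity of $L$ in $s$ and Lemma 2(i) give
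$$L(q,\hat s+u_t)-(\hat s+u_t)P\le\mathcal I_\mu(P)+C/b^2-gu_t .$$
Adding $(\hat s+u_t)g_t$ and using (3) again, we obtain
$$c_t\le\mathcal I_\mu(P)+\hat sg_t+V_tu_t^2+C/b^2 .$$
In reserve mode, $g_t\ge\delta/2$ and $c_t\le C(\log b+j_t)$.

Energy conservation gives $\sum\mathbb E'[\hat sg_t]\le\bar sb+\sum\mathbb E'[\hat sO_t]$. Using (9) with $M=b^2$, and $b\le m/b^2$, we conclude that
$$\sum\mathbb E'[c_t-\mathcal I_\mu(P)]\le\frac{Cm}{b^2}+C\,\Xi, \tag{11}$$
where
$$\Xi=\sum\mathbb E'\big[(1-\rho_t)V_tu_t^2+\hat sO_t+\rho_t\log b\big].$$

*Regular sources.* Here $|g|\le C/b$ and $V_t\ge V_0$. Consider $U=\alpha+\alpha'$ as a function of the charge. It satisfies
$$U'=-(\alpha-\alpha')U,\qquad(\alpha-\alpha')^2=U^2-\frac{4U}{b+2R},\qquad U\le\frac2R.$$
The charge moves by at most $A\le R/2$, so the second-order Taylor term is at most $8A^2U^3$. Clipping the charge at $b$ only lowers $U$.

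In normal mode, the conditional mean increment of $U$ is therefore at most
$$-V_0K(\alpha-\alpha')^2U+\frac{CU^2}b+8A^2U^3\le-2U^3+\frac{CU^2}b\le-U^3+\frac C{b^3}.$$
In reserve mode, $\alpha'\le\alpha/2$ for large $b_0$, so $U'\le-U^2/3$. The mean increment is then at most $-\delta U^2/6+8A^2U^3\le-U^3$, by the choice of $R$.

Summing, and using $b^3\le m$, gives $\sum\mathbb E'U(S_t)^3\le Cm/b^3$. Hölder's inequality then gives $\sum\mathbb E'U(S_t)^2\le Cm/b^2$.

We have $|u_t|\le KU(S_t)$. Reserve mode and overflow occur only within a constant distance of an endpoint, so $\rho_t+O_t\le CU(S_t)^3$. Thus $\Xi\le Cm/b^2$. Summing (11) over the epochs $m<n$, with $b^{-2}\le B^{-2}+\varepsilon^2$, proves (b).

*General sources.* Lemma 2(ii) leaves two cases, and which one occurs is determined before the epoch starts.

First suppose $|g|\le C/b$, and let $\xi=b/2-S_t$. Then $u_t=2K\xi\alpha_t\alpha_t'$ has the sign of $\xi$, and $|u_t|\le4|\xi|/b$. Before clipping, the mean increment of $\xi^2$ is at most $-2\xi g_t+A^2$. This is at most $C-bV_tu_t^2/2$ in normal mode, and at most $C-cb$ in reserve mode. Clipping lowers $\xi^2$ by at least $bO_t$. Hence
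$$\sum\mathbb E'[(1-\rho_t)V_tu_t^2+O_t+\rho_t]\le C(m+b^2)/b\le Cm/b,$$
with the expectation restricted to this case.

Otherwise $(q,\hat s)=(q_0,0)$ and $g\ge-C/b$. Then $V_t=0$ and $\hat sO_t=0$. The mean increment of $(b-S_t)^2$ is at most $C-cb\rho_t$, so again $\sum\mathbb E'\rho_t\le Cm/b$.

It follows that $\Xi\le Cm(\log b)/b$. Summing (11) over the epochs proves (a). ∎

### B. Converse: Proof of Theorem 2

In this subsection, constants depend on $(\mu,P)$.

**Lemma 3.** *For independent users and $0<P<P_{\max}$, there are $s,c>0$ such that*
$$\mathcal I_\mu(P')\ge\mathcal I_\mu(P)+s(P-P')+c(P-P')^2\qquad\text{for }0\le P'\le N .$$

*Proof.* Let $\Psi(s)=\inf_{P'}\{\mathcal I_\mu(P')+sP'\}$ for $s>0$. We first show that $\Psi(s)-N\log s$ is convex. The function $\Psi$ is additive over independent users, so it suffices to take $N=1$. By (3) and (4), $\Psi\le\Phi\le\Psi+s/m$, so it suffices to treat $\Phi$.

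Let $\bar X$ be $X$ rounded down to $\Gamma$. Jensen's inequality shows that every measure $w$ on $\Gamma$ with $\bar w(y)\le e^{-sy}$ satisfies
$$\Phi(s)\ge s\,\mathbb EX+H(\bar X)+\mathbb E\log w(\bar X).$$
Equality holds for the measure in (6), rounded down to $\Gamma$.

Write $\bar w=h^s$, where $h$ is non-increasing, $0\le h(y)\le e^{-y}$ and $h(1)=0$. These conditions do not involve $s$, and
$$\Phi(s)-\log s=s\,\mathbb EX+H(\bar X)+\max_h\ \mathbb E\log\int_{h(\bar X+1/m)}^{h(\bar X)}u^{s-1}du .$$
For each $h$, the last expectation is convex in $s$ or identically $-\infty$. This proves the claim. As $\Psi$ is also concave, it is differentiable.

Next, $\mathcal I_\mu(P)>0$. To see this, put $\theta=|a|+(P_{\max}-P)/2$. A feasible channel of power at most $P$ has $\Pr(|Y|>\theta)\ge c$. The event $\{|X|\le\theta<|Y|\}$ is impossible, but has probability at least $c$ under the product of the marginals. Pinsker's inequality therefore bounds $I(X;Y)$ away from zero.

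Since $\mathcal I_\mu(P_{\max})=0$, the function $\mathcal I_\mu$ has a subgradient $-s<0$ at $P$. Then $\Psi(s)=\mathcal I_\mu(P)+sP$ and $\Psi'(s)=P$. By the convexity just proved, for $|u|\le s/2$,
$$\mathcal I_\mu(P')\ge\Psi(s+u)-(s+u)P'\ge\mathcal I_\mu(P)+(s+u)(P-P')-Nu^2/s^2 .$$
Take $u$ to be a small constant multiple of $P-P'$. ∎

Now fix any policy, and let $\mathcal H_t=(X^{t-1},Y^{t-1})$. Put $\tilde D_t=|X_t-(Y_t\vee a)|\le D_t$, and write
$$S_{t+1}=S_t+E_t-\tilde D_t-O_t,\qquad O_t\ge0.$$
Let $P_t=\mathbb E[\tilde D_t|\mathcal H_t]$. Since $X_t$ is independent of $\mathcal H_t$, the chain rule and data processing give
$$I(X^n;Y^n)\ge\sum_tI(X_t;Y_t|\mathcal H_t)\ge\sum_t\mathbb E\,\mathcal I_\mu(P_t). \tag{12}$$
Also $\sum_t\mathbb E(P-P_t)=\mathbb ES_{n+1}-1+\sum_t\mathbb EO_t$.

Define $\Delta=\frac1nI(X^n;Y^n)-\mathcal I_\mu(P)+s/n$. Lemma 3 gives
$$n\Delta\ge s\Big(\mathbb ES_{n+1}+\sum_t\mathbb EO_t\Big)+c\sum_t\mathbb E(P-P_t)^2. \tag{13}$$

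Consider $M_t=\mathbb E[S_t|\mathcal H_t]\in[0,B]$. The event $F_t=\{|X_t-a|\le P/2\}$ has a probability $\beta>0$ and is independent of $(\mathcal H_t,S_t,E_t)$. On it, $\tilde D_t\le P/2$. Therefore
$$\mathbb E|M_{t+1}-M_t|\ge\mathbb E[(S_{t+1}-S_t)\mathbf 1_{F_t}]\ge\beta P/2-\mathbb EO_t. \tag{14}$$
On the other hand, $\mathbb E[M_{t+1}-M_t|\mathcal H_t]=P-P_t-\mathbb E[O_t|\mathcal H_t]$. Telescoping $M_t^2$ gives
$$\sum_t\mathbb E(M_{t+1}-M_t)^2\le B\,\mathbb ES_{n+1}+2B\sum_t\mathbb E\big(|P-P_t|+O_t\big). \tag{15}$$
Combining (13)–(15) with the Cauchy–Schwarz inequality, we find
$$(\beta P/2-\Delta/s)_+^2\le2B\big(\Delta/s+\sqrt{\Delta/c}\big).$$
As $B\ge1$, this forces $\Delta\ge c'/B^2$ for some $c'>0$. ∎

*Remark 2.* Regularity cannot be dropped from Theorem 1(b). Take one user with $X\in\{0,1\}$ and $\Pr(X=1)=P\in(0,1)$, so that $\mathcal I_\mu(P)=0$. A positive reading identifies $X$, so $\mathcal I_\mu(P')\ge(P-P')_+\log(1/P)$. By (12) and energy conservation, the right side of (15) is at most $CB(1+I(X^n;Y^n))$, and $\sum_t\mathbb EO_t\le C(1+I(X^n;Y^n))$. Then (14) forces a long-run leakage rate of at least $c/B$. The dependence on $B$ in Theorem 1(a) is thus optimal up to its logarithm.

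## V. Least Favourable Input Loads

It remains to prove Theorem 1(c). We start from a measure $w$ and construct loads for which it satisfies (6).

Let $s>0$, and let $w$ be a finitely supported measure with $\bar w(y)\le e^{-s|y|}$ for all $y\in[0,1]^N$. Call $y$ a *contact point* if equality holds. For a distribution $q$ on finitely many contact points, put $\nu(y)=e^{s|y|}q(y)$ and $G(x)=\nu([0,x])$. Then $\nu(y)w(x)\mathbf 1\{y\le x\}$ is a joint distribution with marginals $\mu=Gw$ and $q$. Let $P$ be its power.

**Lemma 4.** *Suppose $x^1,\dots,x^k\le x^\circ$ are distinct points, different from $x^\circ$, with $w(x^j)\ge\beta/k$ and $w(x^\circ)\ge\beta$. Every feasible channel $W$, of power $P_W$, satisfies*
$$I(X;Y)+s(P_W-P)-\mathcal I_\mu(P)\ge\frac\beta{2k}\sum_{j=1}^k\Big(\sqrt{G(x^j)}-\sqrt{G(x^\circ)W([0,x^j]\,|\,x^\circ)}\Big)^2 .$$

*Proof.* Evaluating the joint distribution above gives $\mathcal I_\mu(P)+sP\le s\,\mathbb E|X|-\mathbb E\log G(X)$.

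Let $q_W$ be the output distribution of $W$, and let $\nu_W(dy)=e^{s|y|}q_W(dy)$. The measure $Q(dx,dy)=w(dx)\nu_W(dy)\mathbf 1\{y\le x\}$ has mass at most one, and
$$\mathrm{KL}(\mu W\|Q)=I(X;Y)+sP_W-s\,\mathbb E|X|+\mathbb E\log G(X).$$
So the left side of the lemma is at least this divergence. The divergence is in turn at least the squared Hellinger distance $\sum_xw(x)h_x^2$, where $h_x$ is the Hellinger distance between $G(x)W(\cdot|x)$ and the restriction of $\nu_W$ to $[0,x]$.

Testing on the set $[0,x^j]$ gives
$$h_{x^j}\ge\Big|\sqrt{G(x^j)}-\sqrt{\nu_W([0,x^j])}\Big|,$$
$$h_{x^\circ}\ge\Big|\sqrt{G(x^\circ)W([0,x^j]\,|\,x^\circ)}-\sqrt{\nu_W([0,x^j])}\Big|.$$
Since $\sum_xw(x)h_x^2\ge(\beta/k)\sum_j(h_{x^j}^2+h_{x^\circ}^2)$, the lemma follows. ∎

We apply Assouad's method [15]. For each large integer $m$, we construct below a family $\mu_\theta=G_\theta w$, $\theta\in\{\pm1\}^k$, with three properties.

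1. The quantities $w$, $s$, $P$ and $G_\theta(x^\circ)$ do not depend on $\theta$, and Lemma 4 applies with $\beta\ge c$.
2. All members are $\delta$-regular for one absolute constant $\delta>0$.
3. If $\theta$ and $\theta'$ differ only in coordinate $j$, then
$$\Big|\sqrt{G_\theta(x^j)}-\sqrt{G_{\theta'}(x^j)}\Big|\ge c/m,\qquad\mathrm{KL}(\mu_\theta\|\mu_{\theta'})\le Cm^{-2/\gamma}.$$

Take $E_t\equiv P$ and $m=\lceil Cn^{\gamma/2}\rceil$, with $C$ large. Given $\mathcal H_t$, the policy specifies a channel $W_t$ that does not depend on $\theta$. By Pinsker's inequality, the distributions of $\mathcal H_t$ under neighbouring $\theta$ are at total variation distance at most $1/2$. Hence the $j$th square in Lemma 4, evaluated at $W_t$, has expectation at least $c/m^2$ on average over $\theta$.

Now use the first inequality in (12) and $\sum_tD_t\le nP+1$. For some $\theta$,
$$\frac1nI(X^n;Y^n)\ge\mathcal I_{\mu_\theta}(P)+\frac c{m^2}-\frac sn .$$
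The price $s$ is bounded in both constructions, so the excess is at least $cn^{-\gamma}$ for large $n$.

This proves (c) when $B^{-2}\le n^{-\gamma}$. Otherwise, apply Theorem 2 to one user with a uniform load and $E_t\equiv1/4$. In all cases, any remaining users are given zero load.

### A. One or Two Users

One active user suffices. Let $s=1$, and let $w$ be the measure on $\{0,1/m,\dots,1\}$ with $\bar w(i/m)=e^{-i/m}$. Every grid point is a contact point, and we take $x^\circ=1$.

Every nonnegative non-decreasing $G$ on the grid with $\int G\,dw=1$ arises from some $q$. Its power $P$ is a linear functional of $G$. Start from $G_0(x)=(1+x)/Z$, where $Z\in[1,2]$ is the normalizing constant.

Choose $k=\lfloor(m-1)/3\rfloor$ disjoint triples of interior grid points. On the $j$th triple, choose a function $\phi_j$ with $\max|\phi_j|=1$ that is annihilated both by $\int\cdot\,dw$ and by the power functional. Let $x^j$ be a point where this maximum is attained, and set
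$$G_\theta=G_0+\frac1{8m}\sum_j\theta_j\phi_j .$$
Its increments are at least $1/(4m)$, and $1/2\le G_\theta\le2$. Property 1 follows. Property 3 follows by bounding the divergence by $\int(G_\theta-G_{\theta'})^2/G_{\theta'}\,dw\le Cm^{-3}$.

For regularity, note that
$$P\ge\nu(0)w(1)\ge\frac1{2e},\qquad \mathbb EX-P=\sum_yye^{-y}\nu(y)\ge\frac1{8e}.$$
With $z=1/(16e)$, we get $\mathbb E(X-z)_+\ge P+z$ and $\Pr(X\le z)\ge(1-e^{-z})/2$. This proves property 2.

### B. Three or More Users

Three active users suffice. In three dimensions, $w$ can place constant mass on a plane of contact points. The use of measures on simplices is borrowed from the theory of Archimedean copulas [16].

Let $\Pi_1$ and $\Pi_2$ be the points of $(2m)^{-1}\mathbb Z_+^3$ with $|x|=1/2$ and $|x|=1$, respectively. Let $T(r)=\binom{r+2}2$ for $r\ge0$, and $T(r)=0$ for $r<0$. Define
$$g(r)=T(m+r)+\frac{T(r)}2+\frac{m^2}{1000},\qquad\sigma=\log\frac{g(0)}{g(-1)},\qquad s=2m\sigma,\qquad\omega=\frac{e^{-\sigma m}}{g(0)}.$$

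Give mass $\omega/2$ to each point of $\Pi_1$ and mass $\omega$ to each point of $\Pi_2$. Give mass $\omega m^2/1000$ to $x^\circ=(\zeta,\zeta,\zeta)$, where $\zeta$ is defined by $e^{-3s\zeta}=\omega m^2/1000$.

As $m\to\infty$, we have $m\sigma\to1/0.501$, so $s\to2/0.501$ and $\omega\asymp m^{-2}$. Also $\zeta\to(1+0.501\log501)/6\approx0.686$. We may therefore assume $2/3<\zeta<0.7$.

*The constraint on $w$.* We claim that, for large $m$,
$$g(r)\le g(0)e^{\sigma r}\qquad(-m\le r\le m). \tag{16}$$
Put $\rho=r/m$. Uniformly in $\rho$, the ratio $g(r)/m^2$ tends to
$$\psi(\rho)=\frac{(1+\rho)^2}2+\frac{\rho_+^2}4+\frac1{1000},$$
and the one-sided differences of $g$, divided by $m$, tend to $\psi'(\rho)$. The second difference of $g$ is at most $3/2$.

On $[-1/2,1]$ we have $(\psi')^2-\frac32\psi\ge\frac1{16}-\frac3{2000}>0$. So $g$ is log-concave on that range. Since $g(r)e^{-\sigma r}$ takes equal values at $-1$ and $0$, inequality (16) holds there.

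On $[-1,-1/2]$ we have $(1+\rho)^2\le(e/4)e^{2\rho}$. Hence
$$\psi(\rho)\le e^{2\rho}/2-0.02\le0.501\,e^{\rho/0.501}-0.02,$$
which proves the rest of (16).

A lattice point $y$ with $2m|y|=m-r$ and $r\ge-m$ has
$$\bar w(y)\le\omega g(r)\le\omega g(0)e^{\sigma r}=e^{-s|y|}.$$
For a general $y$, round it up to the lattice, which does not change the contributions of $\Pi_1$ and $\Pi_2$. If the rounded point has norm at most one, the same bound applies. Otherwise only $x^\circ$ can contribute, and then $\bar w(y)=e^{-s|x^\circ|}\le e^{-s|y|}$. Thus $w$ satisfies the constraint, and $x^\circ$ and all points of $\Pi_1$ are contact points.

*The family.* Group the points of $\Pi_1$ whose coordinates are all at least $1/8$ into $k\asymp m^2$ disjoint pairs $(x^j,\tilde x^j)$. Let
$$q_\theta(x^\circ)=\frac34,\qquad q_\theta(x^j)=\frac{1+\theta_j/2}{4T(m)},\qquad q_\theta(\tilde x^j)=\frac{1-\theta_j/2}{4T(m)},$$
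and let $q_\theta=1/(4T(m))$ on the rest of $\Pi_1$.

The value $G_\theta(x^\circ)$ does not depend on $\theta$. Given $Y=y\in\Pi_1$, the distribution of $|X-Y|$ does not depend on $y$. It puts weights proportional to $1/2$, $T(m)$ and $m^2/1000$ on the values $0$, $1/2$ and $3\zeta-1/2$. Given $Y=x^\circ$, we have $X=Y$. So $P$ does not depend on $\theta$, and it lies in $[0.12,0.13]$ for large $m$. This gives property 1.

Suppose $x\in\Pi_2$ has all coordinates at least $1/8$. Then $x$ dominates the at least $cm^2$ points of $\Pi_1$ within $1/16$ of $x/2$ in the maximum norm, so $G_\theta(x)\ge c$.

For $z=(1/2,1/2,1/2)$, it follows that $\Pr(X\le z)\ge c$. Moreover,
$$\mathbb E[|X-z|\mathbf 1\{X\ge z\}]\ge\tfrac34\cdot3\big(\zeta-\tfrac12\big)\ge\tfrac38 .$$
This gives property 2.

Finally, flipping $\theta_j$ changes $G_\theta(x^j)\asymp m^{-2}$ by a factor of 3, which gives the separation $c/m$. The change in $G_\theta$ is at most $Cm^{-2}$ everywhere. On the support of $w$, it occurs only at $x^j$ and $\tilde x^j$, where $w/G_\theta\le C$, and at the points of $\Pi_2$ above them, where $G_\theta\ge c$. Hence
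$$\mathrm{KL}(\mu_\theta\|\mu_{\theta'})\le\int\frac{(G_\theta-G_{\theta'})^2}{G_{\theta'}}\,dw\le Cm^{-4}.$$
This gives property 3 and completes the proof of Theorem 1. ∎

## VI. Conclusions

For bounded i.i.d. loads and arrivals, the privacy-power function can be approached under instantaneous energy constraints by a policy that does not know the distributions. On regular sources, a finite battery costs order $B^{-2}$. Not knowing the load distribution costs, in the worst case and up to logarithms, $n^{-2/3}$ for at most two users and $n^{-1/2}$ for three or more. A battery of capacity $n^{1/3}$ or $n^{1/4}$, respectively, is therefore as good as an infinite one in the minimax sense, up to logarithms.

We have not determined the power of $\log n$ or the leading constants, and we make no claim that the learning rule is computationally efficient. Unbounded loads, loads with memory and the additional peak power constraint of [2] are not covered.
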